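# Learning Random Regular Graphs under Worst-Case Port Numberings

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent follows a long uniformly random sequence of port numbers through an unknown graph, and a learner sees only the sequence and the vertex where it ends. Chen proposed a statistical query algorithm for this problem on four models of random regular graphs, with a guarantee that depends on an unproved rank assumption. We fix the degree, let an adversary who sees the graph choose the port numbers, and show that the four models split into two classes.

On random out-regular multigraphs and simple graphs, with high probability and for every port numbering, all but an $\varepsilon$ fraction of the labeled edges of the closed strongly connected component can be recovered in polynomial time, for each fixed $\varepsilon>0$. The whole component can be recovered with time and inverse tolerance $n^{O(\log n/\log\log n)}$. On random regular digraphs, and on random regular undirected graphs of degree at least 3, some port numberings force $n^{\Omega(n)}$ queries or inverse tolerance once the paths have length $n^{13}$ or more.

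The upper bounds rest on a separation theorem for the stationary distribution. For $k\le 4\log n/\log\log n$, a signed sum of $k$ of its entries either vanishes for a local reason or has absolute value at least $n^{-O(k)}$.

## 1 Introduction

In label-guided graph exploration, the $s$ edges leaving a vertex carry the port numbers $1,\dots,s$. Chen [8] asked whether a random regular graph can be reconstructed from long random port sequences and their endpoints. Following Angluin and Chen [3], he estimates the distribution of the endpoint given the last few ports and solves a linear system. The analysis assumes that the coefficient matrix has full rank, and the required tolerance depends on its pseudoinverse. Both are studied by experiment, with similar results in all four models of Table 1.

A port numbering is a local convention, and work on exploration and anonymous networks normally treats it as arbitrary [2]. It is therefore natural to ask whether learnability belongs to the random graph itself or comes from randomness in its labels. We answer this question for all four models. The graph is drawn at random, and an adversary then inspects it and numbers the ports.

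| **Random graph model** | **Notation** | **All but an $\varepsilon$ fraction of the edges** | **All edges** |
|---|---|---|---|
| Out-regular multigraph, $s\ge2$ | $\mathrm{RMG}^+(s)$ | $n^{O_\varepsilon(1)}$ | $n^{O(\log n/\log\log n)}$ |
| Out-regular simple graph, $s\ge2$ | $\mathrm{RSG}^+(s)$ | $n^{O_\varepsilon(1)}$ | $n^{O(\log n/\log\log n)}$ |
| Regular digraph, $s\ge2$ | $\mathrm{RDG}(s)$ | $n^{\Omega(n)}$ | $n^{\Omega(n)}$ |
| Regular undirected graph, $s\ge3$ | $\mathrm{RG}(s)$ | $n^{\Omega(n)}$ | $n^{\Omega(n)}$ |

Table 1: Cost of recovering the closed strongly connected component under the worst port numbering, for fixed $s$. Cost is the maximum of running time, number of statistical queries and inverse tolerance. The upper bounds need paths of length at least $\log^3n$, and the lower bounds need length at least $n^{13}$.

The adversary has $(s!)^n$ numberings to choose from. It can, for example, give the same port to every edge of a large in-tree, so that the last few ports of a path ending at the root carry no information. What it cannot change is the stationary distribution $\pi$. The probability of arriving at $v$ through port $\sigma$ is proportional to the sum of $\pi(u)$ over the vertices $u$ whose $\sigma$-edge leads to $v$. Our algorithm decodes these sums.

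Decoding requires that no two short sums be close by accident. For sums of $k$ terms this calls for a small-ball probability of order $n^{-Ck}$, far finer than what the tree-like neighborhood of a vertex determines. Theorem 1 proves the resulting separation and is our main technical result. Theorem 2 derives the learning algorithm from it, and Theorem 3 gives the lower bound. We do not obtain exact recovery in polynomial time.

### Related works

The closest results concern random automata, that is, random out-regular graphs with random ports. Angluin and Chen [3] introduced the algorithm extended in [8]. Cheng [9] recently gave a polynomial-time learner for random binary automata that needs only an acceptance bit for each word. That proof uses the independence of the entries of the transition table, which is lost when the ports are chosen after the graph. Freund et al. [12] allow a worst-case graph with random vertex labels, but their learner sees a label after every step. We know of no earlier guarantee for worst-case ports when only the endpoints of long paths are seen.

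Gusev and Szykuła [16] conjectured that every port numbering of a random out-regular graph has a synchronizing word. We neither use nor prove that statement, which does not by itself give the tolerances in Table 1.

Giapitzakis et al. [14] proved a statistical query lower bound for learning semiautomata from final states, over alphabets of size $\Omega(n^3\log n)$. Like them, we apply the correlation method of Blum et al. [5] to a product of two permutation automata. Theorem 3 needs only two letters and covers almost every regular graph.

The proof of Theorem 1 uses repeated differencing to bound a characteristic function. This goes back to Weyl, and appears as decoupling in Costello, Tao and Vu [10]. Our way of matching the order of differencing to the frequency, and of expanding the nonlinear remainder, follows the local limit theorems of Berkowitz [4] and Sah and Sawhney [18].

## 2 Stationary distributions of random out-regular graphs

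Section 2.1 fixes notation and collects standard facts. Section 2.2 states the separation theorem, and Section 2.3 outlines the proof, which is given in Appendix A.

### 2.1 Preliminaries

The degree $s\ge2$ is fixed, constants may depend on $s$, and logarithms are natural. "With high probability" means with probability $1-o(1)$ as $n=|V|\to\infty$.

In $\mathrm{RMG}^+(s)$ every vertex has $s$ *slots*, and every slot holds an edge to an independent uniform *target* in $V$. The model $\mathrm{RSG}^+(s)$ is obtained by conditioning on the absence of loops and parallel edges. That event has probability bounded away from zero, so it suffices to prove our positive results for $\mathrm{RMG}^+(s)$. The model $\mathrm{RDG}(s)$ is uniform over digraphs with all in-degrees and out-degrees equal to $s$, with loops allowed and no parallel edges. The model $\mathrm{RG}(s)$ is uniform over simple $s$-regular graphs, with $sn$ even.

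Walks and reachability respect edge directions. Cycles, trees, connectedness, distances and balls refer to the underlying undirected multigraph unless we say "directed" or "strongly". We write $P$ for the transition matrix of the random walk. Distributions are row vectors and functions are column vectors.

**Lemma 1** *There are constants $C_0,c_0>0$ and a sequence $\bar\pi=n^{-1+o(1)}$ with the following properties. Put $h=\lfloor c_0\log n\rfloor$ and $\omega=\lceil\log\log\log n\rceil$. Then $(2s)^h\le n^{1/5}$, and with high probability a $\mathrm{RMG}^+(s)$ satisfies:*

*(a) There is a unique closed strongly connected component $R$, and $|R|>0.79n$. Its vertices reach one another within $C_0\log n$ steps. The stationary distribution satisfies $n^{-C_0}\le\pi(v)\le\bar\pi$ on $R$.*

*(b) From every start, the walk is within total variation distance $1/8$ of $\pi$ after $\lceil C_0\log n\rceil$ steps.*

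*(c) All in-degrees are at most $2\log n/\log\log n$. Every vertex outside $R$ is reachable from at most $C_0\log n$ vertices.*

*(d) Every ball of radius $4h$ has at most $n^{1/4}$ vertices, and all but $\sqrt n$ of these balls are trees. At most $\sqrt{\log n}$ vertices lie within distance $2\omega$ of a cycle of length at most $\omega$.*

**Proof** The component is due to Grusho [15], and the rest of (a) to Addario-Berry, Balle and Perarnau [1]. Part (b) follows from the cutoff theorem of Bordenave, Caputo and Salez [7] for sparse chains with independent exchangeable rows. It applies after conditioning on the edge multiplicities at each vertex, and gives mixing time $(1+o(1))\log_s n$.

The degree bound is a binomial tail estimate. For $m\le n/2$, a backward search from a given vertex stops with exactly $m$ vertices with probability at most
$$\Pr[\mathrm{Bin}(n-1,1-(1-m/n)^s)\le m-1]\le e^{-cm}.$$
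A backward search from outside $R$ stays outside $R$, so (c) follows.

Until it has $n^{1/4}$ vertices, a ball is dominated by a branching process with offspring $s+\mathrm{Bin}(sn,2/n)$. The total size of $t$ generations has eighth moment at most $C^t$. Also, the expected number of vertices within distance $t$ of a cycle of length at most $t'$ is at most $C^{t+t'}$. Markov's inequality gives (d) for small $c_0$. ■

We call $R$ the *core* and the other vertices *transient*.

### 2.2 The main theorem

Some linear relations among the entries of $\pi$ are forced. If two vertices have the same single in-neighbor, with one edge to each, then their stationary probabilities are equal. In general, call a vector $x\in\mathbb R^R$ *local* if
$$x=(I-P)f\ \text{ on } R\qquad\text{for some } f\in\mathbb R^R\text{ with }|\operatorname{supp}f|\le\log^2n.$$
We call $f$ a *potential* of $x$. A local vector satisfies $\pi x=0$.

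A vertex set is *$k$-rooted* if it has at most $k$ roots such that each of its vertices reaches a root by a walk inside the set. A vector $x\in\{-1,0,1\}^R$ is *$k$-simple* if its support lies in a $k$-rooted subset of $R$ with at most $k\log n$ vertices. This includes every vector in $\{-1,0,1\}^R$ with at most $k$ nonzero entries.

**Theorem 1** *For each fixed $s\ge2$ there is a constant $C$ such that the following holds with high probability in $\mathrm{RMG}^+(s)$ and $\mathrm{RSG}^+(s)$. For every $1\le k\le4\log n/\log\log n$, every $k$-simple vector $x$ is either local or satisfies*
$$|\pi x|\ge n^{-Ck}.$$

### 2.3 Separation on $\mathrm{RMG}^+(s)$ and $\mathrm{RSG}^+(s)$

We give a small fraction of the slots a second possible target and regard the choice between the two targets as a switch. A chain is a sequence of switches, each of which, when on, sends the walk a short distance upstream of the next. A chain of total length $\Lambda$ contributes to $\pi x$ a term proportional to $s^{-\Lambda}$, present only when all its switches are on.

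Single switches have far larger effects, but differencing along the positions of the chain removes them. Chains of length $\Lambda$ therefore control the characteristic function of $\pi x$ at frequencies proportional to $s^\Lambda$. Using all lengths up to $O(k\log n)$ gives the required small-ball bound.

The last switch of a chain must land where it influences $\pi x$. We show that there are polynomially many such places unless $x$ is local.

## 3 Reconstructing random regular graphs under worst-case port numberings

### 3.1 Preliminaries

A *port numbering* assigns the labels $\Sigma=\{1,\dots,s\}$ bijectively to the edges leaving each vertex. An undirected edge has one label at each end. Write $uy$ for the vertex reached from $u$ along the word $y$.

An example is a pair $(\mathbf y,v_0\mathbf y)$, where $v_0$ is a fixed start vertex and $\mathbf y$ is uniform in $\Sigma^t$. A statistical query [17] is a function from examples to $[0,1]$, and the oracle returns its mean up to an additive tolerance $\tau$. Our queries are unconditional. A query conditioned on an event of probability $p$ can be simulated at the cost of a factor of order $p$ in the tolerance.

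As in [8], define matrices on $R$ by $(M_yx)(u)=x(uy)$, and put $p_y=\pi M_y$. The *$\sigma$-bundle* of $v\in R$ is the set $U=\{u\in R:u\sigma=v\}$. It satisfies
$$p_{y\sigma}(v)=p_y(U)\qquad\text{for every word }y.\tag{1}$$
The bundles determine the core and its port numbering.

### 3.2 The learning algorithm

Local relations can give a wrong set the same stationary mass as a bundle. The next lemma, proved in Appendix B, shows that longer words break these ties, provided that small bundles are removed first. Put $L=\lceil2C_0\log n\rceil$.

**Lemma 2** *There is a constant $C'\ge C_0$ such that the following holds with high probability in $\mathrm{RMG}^+(s)$ and $\mathrm{RSG}^+(s)$, for every port numbering. Let $U$ be a $\sigma$-bundle of size at least $j\ge1$. Let $U'\ne U$ consist of $j$ vertices of $R$, each belonging to a $\sigma$-bundle of size at least $j$. Then some word $y$ of length at most $L$ satisfies*
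$$|p_y(U)-p_y(U')|\ge n^{-C'j}.$$

The algorithm takes a parameter $k$ and sets $\Delta=n^{-C'k}$.

1. For each vertex $v$ and each word $y$ of length at most $L+1$, query the event that the path has suffix $y$ and ends at $v$. Multiply the answer by $s^{|y|}$ to get $\widehat p_y(v)$.
2. Take the core to be the set of vertices whose estimate for the empty word exceeds $\Delta/2$. Declare the $\sigma$-bundle of $v$ empty if $\widehat p_\sigma(v)\le\Delta/2$.
3. For $j=1,\dots,k$, consider each pair $(v,\sigma)$ whose bundle is still unknown. Try all sets $U'$ of $j$ core vertices whose $\sigma$-edges were not found in earlier rounds. Accept $U'$ if $|\widehat p_{y\sigma}(v)-\widehat p_y(U')|\le\Delta/2$ for all $|y|\le L$.

**Theorem 2** *Fix $s\ge2$. With high probability, a $\mathrm{RMG}^+(s)$ or $\mathrm{RSG}^+(s)$ has the following property for every port numbering, every start vertex, every $t\ge\log^3n$ and every $1\le k\le2\log n/\log\log n$. The algorithm makes $n^{O(1)}$ nonadaptive queries of tolerance $n^{-O(k)}$, runs in time $n^{k+O(1)}$, and returns exactly the bundles of size at most $k$. In particular:*

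1. *for fixed $k$, it runs in polynomial time, reports no false edge, and finds all but $(s^k/k!+o(1))sn$ edges of the core together with their ports;*
2. *for $k=\lfloor2\log n/\log\log n\rfloor$, it recovers the core and its port numbering exactly.*

**Proof** The mean of a query is $s^{-|y|}(e_{v_0}P^{t-|y|}M_y)(v)$, with $M_y$ extended to $V$. By Lemma 1(b), the distribution $e_{v_0}P^{t-|y|}$ is within $\exp(-c\log^2n)$ of $\pi$. A tolerance of $n^{-O(k)}$ therefore makes every estimate accurate to $\Delta/(4n)$, and Step 2 is correct by Lemma 1(a).

Suppose that exactly the bundles of size less than $j$ are known before round $j$. Each true bundle of size $j$ is tried, and is accepted by (1). Every other candidate is rejected by Lemma 2. This proves the main statement.

An edge in a bundle of size greater than $k$ ends at a vertex of in-degree greater than $k$. For fixed $k$, the fraction of such edges in $G$ converges to $\Pr[\mathrm{Poisson}(s)\ge k]\le s^k/k!$. The last statement follows from Lemma 1(c). ■

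The queries can be answered, with high probability, from $n^{O(k)}$ random examples.

### 3.3 A lower bound for $\mathrm{RDG}(s)$ and $\mathrm{RG}(s)$

When all in-degrees equal $s$, the stationary distribution is uniform and the ports can be chosen to act as permutations. The coefficient matrix of [8] is then degenerate, as that paper notes. The next theorem shows that no other statistical query algorithm avoids the obstruction.

**Theorem 3** *Consider $\mathrm{RDG}(s)$ with fixed $s\ge2$, or $\mathrm{RG}(s)$ with fixed $s\ge3$. One can assign a port numbering to each graph so that the following holds for all $t\ge n^{13}$. Suppose that an algorithm makes $Q\ge1$ adaptive queries of tolerance $\tau$, where $Q/\tau^2\le n^{n/3}$, and outputs at most $sn$ pairs of vertices. Then there is a valid oracle for which, with high probability over the graph and the algorithm's coins, at most $\log n$ of these pairs are edges.*

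The proof is in Appendix C.

## 4 Other applications and discussion

Theorem 3 with $s=2$ is a statistical query lower bound for binary semiautomata whose final state is observed. Its proof also applies when each example includes a uniformly random start vertex, as in [14], because the mixing estimate holds from every start.

The main remaining question is whether the whole core of a random out-regular graph can be recovered in polynomial time under every port numbering. The order $n^{-O(k)}$ in Theorem 1 is what one expects from $n^{\Theta(k)}$ sums in a bounded interval. A polynomial bound would presumably have to use the dynamics of long words and not only the values of $\pi$. It would also be interesting to know whether Theorem 3 has a computational counterpart for algorithms that see individual examples.

## Appendix A Proof of Theorem 1

Put $\alpha=(c_0\log s)/2$, $\eta=n^{-\alpha}$ and $T=\lceil\log^3n\rceil$. All estimates are uniform in $k\le4\log n/\log\log n$. Vectors on $R$ are extended by zero to $V$.

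The *shadow* of $X\subseteq R$ is the set of transient vertices that reach $X$ through transient vertices only. By Lemma 1(c), it has at most $|X|\log^3n$ elements.

### A.1 Spreading

**Lemma 3** *There are constants $c,C_1>0$ such that the following holds with high probability. Let $Y\subseteq V$ be $k$-rooted, with $C_1k\log n\le|Y|\le\sqrt n$, and let $\Phi\subseteq Y$ have at most $k\log n$ elements. Then there are at least $c|Y|$ vertices $z\notin Y$ such that:*

- *$z$ has exactly one edge into $Y$, and that edge ends outside $\Phi$;*
- *the sets formed by each $z$ and its other out-neighbors are pairwise disjoint.*

**Proof** Let $m=|Y|$. Choose the roots, the other vertices, and one edge into $Y$ from each of the latter. This shows that the expected number of $k$-rooted sets of size $m$ is at most $kn^k(es)^m$. Being $k$-rooted depends only on the slots of $Y$.

Fix $Y$ and $\Phi$, and expose the other vertices one at a time, skipping those already used in one of the disjoint sets. While fewer than $m$ have been found, each qualifies with conditional probability at least $(1-o(1))s(m-|\Phi|)/n$.

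Given $\epsilon>0$, take $c$ small and $C_1$ large. The probability of finding fewer than $cm$ vertices is then at most $e^{-(s-\epsilon)m}$, and there are at most $e^{\epsilon m}$ choices of $\Phi$. Since $se^{1-s}<1$, the sum over $k$ and $m$ tends to zero. ■

We now add auxiliary randomness. Let $\gamma\in(0,\alpha/100)$ be a constant, to be fixed in Lemma 4. *Mark* each slot of $G$ independently with probability $n^{-\gamma}$, and give each marked slot a second, independent uniform target. Let $G^+$ record the marks and both targets, but not which target belongs to $G$.

A *resolution* of $G^+$ chooses one target for each marked slot. Conditional on $G^+$, the graph $G$ is a uniformly random resolution.

Call a graph *tree-like* if, for every vertex $u$, the edges on walks of length at most $h$ from $u$ contain at most one cycle. A forward search in $G^+$ exposes $O(n^{1/5})$ edges, and two of them hit earlier vertices with probability $O(n^{-6/5})$. So $G^+$ is tree-like with high probability.

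Call $G$ *typical* if it satisfies Lemmas 1 and 3 and $\Pr[G^+\text{ is tree-like}\mid G]\ge0.9$. Then $G$ is typical with high probability.

A tree-like graph has at most two walks of any given length up to $h$ between two vertices. In every resolution of a tree-like $G^+$, therefore,
$$P^t(u,v)\le2s^{-\min(t,h)}.\tag{2}$$
If the resolution also mixes in time $O(\log n)$, define
$$Z=\sum_{t\ge0}(P^t-\mathbf 1\pi),\qquad Z_h=\sum_{t<h}P^t.$$
Using (2) up to time $T$ and mixing afterwards gives
$$Z(u,v)=Z_h(u,v)+o(\eta),\qquad 0\le Z_h(u,v)\le4.\tag{3}$$

**Lemma 4** *The constants $\gamma$ and $C_2$ can be chosen so that the following holds. Let $G$ be typical, and let $x$ be $k$-simple with rooted set $\Phi$. Suppose that $x$ is not local and $|\pi x|\le n^{-C_2k}$. Then there are a set $D\supseteq\Phi$ of polylogarithmic size and a function $f$ supported on $D$ such that $x'=x-(I-P)f$ satisfies $\|x'\|_1\ge n^{-C_2k}$. Moreover, for some $\theta\in[n^{-\alpha/10},4]$, at least $n^{3\gamma}$ vertices $u$ satisfy*
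$$\theta\|x'\|_1\le|Z_hx'(u)|\le2\theta\|x'\|_1.\tag{4}$$

**Proof** Change one entry of $x$ in $\Phi$, by at most $n^{C_0}|\pi x|$, to obtain $\tilde x$ with $\pi\tilde x=0$. Solve $(I-P)g=\tilde x$, choosing the additive constant so that $g$ has median zero on $R$. Let $a$ be the $\lceil C_1k\log n\rceil$-th largest value of $|g|$ on $R$. Let $D$ consist of
$$D_R=\Phi\cup\{v\in R:|g(v)|>a\}$$
and its shadow.

Define $f$ by $f=x+Pf$ on $D$ and $f=0$ elsewhere. Define $\tilde f$ and $\tilde x'$ from $\tilde x$ in the same way. Both $x'$ and $\tilde x'$ are supported on in-neighbors of $D$ outside $D$. These lie in $R$ and are polylogarithmic in number.

If $x'=0$, then $x$ is local, since $|D_R|=O(k\log n)\le\log^2n$. So $x'\ne0$. On $D_R$, the function $f$ solves an integer system whose determinant is at most $(2s)^{|D_R|}$. Hence $\|x'\|_1\ge n^{-O(k)}$.

By (2), the expected exit time from $D$ is at most $2h$. For large $C_2$ this gives $\|x'-\tilde x'\|_1\le\|x'\|_1/n$.

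The function $g-\tilde f$ is harmonic on $D$ and equals $g$ elsewhere. By the maximum principle, it is bounded in absolute value by $a$ on $R$. Since $\tilde x'=(I-P)(g-\tilde f)$, we obtain
$$a\ge\|x'\|_1/\log^{O(1)}n.$$

For $0<b\le a$, let $X_b=\{v\in R:|g(v)|\ge b\}$. Every vertex of $X_b$ reaches $\Phi$ inside $X_b$, again by the maximum principle. While $|X_b|\le n^{1/3}$, we may therefore apply Lemma 3 to the set $Y$ consisting of $X_b\cup\Phi$ and its shadow.

Each resulting vertex $z$ lies in $R$, its edge into $Y$ ends in $X_b$, and $g$ is harmonic at $z$. Thus $|g|\ge b/(2s)$ at $z$ or at one of its other out-neighbors. It follows that
$$|X_{b/(2s)}|\ge(1+c)|X_b|.$$
If $\gamma$ is small enough, iteration yields at least $n^{4\gamma}$ vertices with $|g|\ge an^{-\alpha/20}$.

Outside $D$, the function $g$ differs from $Z\tilde x'$ by a constant. By Lemma 1(d), $Z_hx'$ vanishes at all but $o(n)$ vertices. The choice of median and (3) then show that the constant is $O(\eta\|x'\|_1)$. Hence
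$$g=Z_hx'+O(\eta\|x'\|_1)\qquad\text{outside }D.$$
Dividing the range $[n^{-\alpha/10},4]$ into dyadic intervals gives (4). ■

### A.2 Chains of switches

Fix $k$, a directed forest $\Phi$ on specified vertices and slots, and a vector $x\in\{-1,0,1\}^\Phi$. The forest has at most $k\log n$ vertices, and its edges point toward at most $k$ roots.

Let $A$ be a large constant and put $\delta=n^{-Ak}$. Let $\mathcal E$ be the event that $G$ is typical, its core contains $\Phi$, the vector $x$ is not local, and
$$|\pi x|\le\delta n^{-C_2k}.$$

Put $m=\lceil n^\gamma\rceil$ and $\ell_0=\lceil3\gamma\log_sn\rceil$. For each integer $\Lambda\in[\ell_0,\log_s(1/\delta)]$, fix a decomposition
$$\Lambda=\ell_1+\dots+\ell_{d-1},\qquad \ell_0\le\ell_i\le2\ell_0.$$
Here $d=O(k)$, so $2^d=n^{o(1)}$.

A *switch* is a marked slot whose targets have been named *on* and *off*. Its *source* is the vertex that owns the slot. A *system* consists of $m$ chains $(e_1,\dots,e_d)$ of switches for each $\Lambda$, with all switches distinct. It has $N=n^{\gamma+o(1)}$ switches in total. Let $G^\circ$ be $G^+$ without the on-edges of the system.

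Call $G^+$ *suitable* if it is tree-like, contains $\Phi$ unmarked, and admits a system together with the following data.

- **(S0)** A vector $\bar x$ with $\|\bar x\|_1=1$ and a number $\lambda\ge n^{-C_2k}$, such that $\pi x=\lambda\pi\bar x$ for every stationary distribution $\pi$ of every resolution.
- **(S1)** For each pair of consecutive switches $e_i,e_{i+1}$, an unmarked walk of length $\ell_i-1$ from the on-target of $e_i$ to the source of $e_{i+1}$. There is no other walk of length less than $h$ in $G^\circ$ from a target of a switch to a source of a switch.
- **(S2)** A number $\theta\in[n^{-\alpha/10},4]$ such that the following holds for the last switch of each chain. In $G^\circ$, no walk of length less than $h$ leads from its off-target to $\operatorname{supp}\bar x$. All such walks from its on-target $u$ are unmarked, and $\theta\le|Z_h\bar x(u)|\le2\theta$.
- **(S3)** A distribution $\mu$ such that the following holds for the source $v$ of the first switch of each chain. A walk of length $T$ started from $\mu$ uses no marked slot and ends at $v$ with probability at least $1/(4n)$.

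Suitability is a property of $G^+$ alone.

**Lemma 5** *For every $G\in\mathcal E$ and all large $n$, $\Pr[G^+\text{ is suitable}\mid G]\ge1/2$.*

**Proof** Take $D,f,x',\theta$ from Lemma 4, and set $\lambda=\|x'\|_1$, $\bar x=x'/\lambda$ and $\mu=\pi$. With probability $1-o(1)$, no marked slot has its source or either target in $D$. Then $\Phi$ is unmarked and $(I-P)f$ is the same in every resolution, which gives (S0).

Expose the marks first, without the second targets.

*Sources.* Since $\pi\le\bar\pi$, there are $n^{1-o(1)}$ vertices $v$ such that $\pi(v)\ge1/(2n)$ and the ball of radius $4h$ around $v$ is a tree. Call such a vertex *sound* if a stationary walk of length $T$, conditioned to end at $v$, is unmarked with probability at least $1/2$.

By (2), this conditioned walk visits $v$ earlier with probability at most $2Ts^{-h}$. So Markov's inequality shows that $v$ is sound with probability $1-o(1)$, even given the marks on its own slots. With probability $1-o(1)$, there is therefore a pool of $n^{1-\gamma-o(1)}$ marked slots with sound sources.

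*Landing sets.* Let $v$ be sound and $\ell\in[\ell_0,2\ell_0]$. The number of vertices with an unmarked walk of length $\ell-1$ to $v$ is at least
$$s^{\ell-1}/(4n\bar\pi)\ge n^{3\gamma-o(1)}.$$
These form the landing set for a switch that precedes $v$ at length $\ell$.

From each vertex in (4), only polylogarithmically many slots lie on walks of length less than $h$ to $\operatorname{supp}\bar x$. With probability $1-o(1)$, none of these slots is marked for at least half of those vertices. They form the landing set for last switches.

*Selection.* Split the pool into $N$ nearly equal parts, one for each switch, and build each chain backward. To choose a switch, discard the slots in its part whose sources are within distance $3h$ in $G$ of $D$ or of an earlier source. Scan the remaining $n^{1-2\gamma-o(1)}$ slots, asking only whether the second target lies in the required landing set. Take the first slot for which it does, and call its second target on. All $N$ searches succeed with probability $1-o(1)$.

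The spacing of the sources and the tree condition give (S1) and (S2) for walks in $G$. Soundness gives (S3).

It remains to consider the second targets of unselected slots. They are still independent, and each is uniform on a set of at least $n/2$ vertices. A forward search of depth $h$ in $G^\circ$ from all switch targets exposes at most $n^{1/3}$ of them. At most $n^{1/3}$ vertices are within distance $h$ in $G$ of a switch source or of $\operatorname{supp}\bar x$. With probability $1-o(1)$ no exposed target is such a vertex, so no further short walk is created.

Finally, $G^+$ is tree-like with conditional probability at least $0.9$. ■

### A.3 Anti-concentration

**Lemma 6** *If $G^+$ is suitable, then $\Pr[\mathcal E\mid G^+]=O(n^2\delta)$.*

**Proof** Choose a system and the data (S0)–(S3) as a function of $G^+$. Condition on the resolution of all marked slots outside the system. What remains is a uniform vector $b\in\{0,1\}^N$, where $b_e=1$ means that $e$ is on. Write $G_b$ and $P_b$ for the corresponding graph and matrix. We may assume that some $G_{b^*}$ is typical, since otherwise $\mathcal E$ cannot occur.

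*Step 1: all the graphs $G_b$ mix.* By (2), a walk in $G_b$ visits a switch source between times $h$ and $h+\lceil C_0\log n\rceil$ with probability $o(1)$. During that interval it can be coupled with a walk in $G_{b^*}$. So, from any start, its final distribution is within $1/8+o(1)$ of the same distribution.

Thus $G_b$ has a unique stationary distribution $\pi_b$ and mixes in time $O(\log n)$. By (S0), it suffices to bound the probability that $F(b)=\pi_b\bar x$ lies in $[-\delta,\delta]$.

*Step 2: an expansion of $F$.* Let $Z$ belong to the graph with all switches off. Write $v_e,u_e^1,u_e^0$ for the source, on-target and off-target of $e$. Define
$$K(e,e')=\frac{Z(u_e^1,v_{e'})-Z(u_e^0,v_{e'})}{s},\qquad q(e)=\frac{Z\bar x(u_e^1)-Z\bar x(u_e^0)}{s},\qquad \rho_b(e)=\pi_b(v_e).$$
By (3) and (S1), $K=S+J$, where $S(e_i,e_{i+1})=s^{-\ell_i}$ along chains, $S$ vanishes elsewhere, and $|J(e,e')|\le\eta$. All row and column sums of $S+|J|$ are $o(1)$. Also $|q(e)|\le5$ for every switch, and by (S2),
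$$\theta/(2s)\le|q(e_d)|\le3\theta/s$$
for last switches.

Let $B=\operatorname{diag}(b)$. The perturbation identity $\pi_b=\pi_0+\pi_b(P_b-P_0)Z$ of [19] gives $\rho_b=\rho_0+\rho_bBK$, and hence
$$F(b)=F(0)+\sum_{j\ge0}\rho_0B(KB)^jq.\tag{5}$$
The series converges absolutely. Taking $b=b^*$ in the identity for $\rho_b$ shows that $\rho_0(e)\le2\bar\pi$ for all $e$. By (S3) and Step 1, $\rho_0(e_1)\ge1/(5n)$ for first switches.

*Step 3: differencing.* Fix a frequency $n^2\le|\xi|\le1/\delta$, and choose $\Lambda$ with
$$1/s<3|\xi|\theta\bar\pi s^{-\Lambda}\le1.$$
This $\Lambda$ is in the range covered by the system. Condition on the bits of all chains of other lengths. For the $i$-th chain of length $\Lambda$, put
$$a_i=\xi\,\rho_0(e_1)\,s^{-\Lambda}q(e_d).$$
Then $n^{-o(1)}\le|a_i|\le1$.

Let $X_j=(X_{j,1},\dots,X_{j,m})$ be the bits at position $j$ of these chains, and let $X_j'$ be an independent copy. Define
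$$\nabla F=\sum_{I\subseteq\{2,\dots,d\}}(-1)^{|I|}F(X^I),$$
where $X^I$ replaces $X_j$ by $X_j'$ for $j\in I$. Applying the Cauchy–Schwarz inequality $d-1$ times gives
$$\big|\mathbf E\,e^{\mathrm i\xi F}\big|^{2^{d-1}}\le\mathbf E\,\big|\mathbf E_{X_1}e^{\mathrm i\xi\nabla F}\big|.\tag{6}$$

Substitute $K=S+J$ in (5). A term with $r$ factors from $J$ is a sequence of $r+1$ runs along chains. If it misses one of the positions $2,\dots,d$ among the chains of length $\Lambda$, it cancels in $\nabla F$. If it misses position 1, it does not depend on $X_1$. Consider the remaining terms.

For $r=0$ they are the complete chains. Their contribution to $\xi\nabla F$ is
$$\sum_i a_i\epsilon_iX_{1,i},\qquad \epsilon_i=\prod_{j=2}^d(X_{j,i}-X'_{j,i}).$$

For $r\ge1$ there are at most $N^{2r+2}$ terms. The runs of each term cover all $d$ positions, so they omit at most $r$ of the $d-1$ links between consecutive positions. The factors from $S$ therefore have product at most $s^{-\Lambda+2\ell_0r}$. The total absolute coefficient of these terms in $\xi\nabla F$ is at most
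$$O\big(2^d\theta^{-1}N^{2r+2}(\eta s^{2\ell_0})^r\big)\le n^{-\alpha r/2}.$$
Each has degree at most $r+1$ in $X_1$.

*Step 4: the characteristic function.* For a multilinear polynomial $H=\sum_Ic_I\prod_{i\in I}X_{1,i}$, put $\|H\|=\sum_I|c_I|e^{|I|}$. This norm is submultiplicative on functions of $\{0,1\}^m$. By Step 3,
$$\xi\nabla F=\text{constant}+\sum_ia_i\epsilon_iX_{1,i}+H(X_1),\qquad\|H\|\le1.$$
Thus $\|e^{\mathrm iH}\|\le e$. Since $\cos(1/2)>1/e$, every monomial satisfies
$$\Big|\mathbf E_{X_1}\Big[e^{\mathrm i\sum_ia_i\epsilon_iX_{1,i}}\prod_{i\in I}X_{1,i}\Big]\Big|\le\prod_{i\notin I}\cos(a_i\epsilon_i/2)\le e^{|I|}\exp\Big(-\sum_ia_i^2\epsilon_i^2/8\Big).$$
The inner expectation in (6) therefore has modulus at most $\exp(1-\sum_ia_i^2\epsilon_i^2/8)$.

The $\epsilon_i^2$ are independent and equal 1 with probability $2^{1-d}$. As $2^d=n^{o(1)}$, (6) yields
$$\big|\mathbf E\,e^{\mathrm i\xi F}\big|\le\exp(-n^{\gamma/2}).$$
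The bound persists after averaging over the bits of the other chains. Esseen's inequality [11] now gives
$$\Pr[|F|\le\delta]=O\Big(\delta\int_{-1/\delta}^{1/\delta}\big|\mathbf E\,e^{\mathrm i\xi F}\big|\,d\xi\Big)=O\big(n^2\delta+\exp(-n^{\gamma/2})\big)=O(n^2\delta).\qquad■$$

**Proof of Theorem 1** A suitable $G^+$ contains $\Phi$ unmarked. Lemmas 5 and 6 therefore give
$$\Pr[\mathcal E]\le2\Pr[\mathcal E,\ G^+\text{ suitable}]=O(n^2\delta)\Pr[\Phi\subseteq G].$$
The expected number of pairs $(\Phi,x)$ with $\Phi\subseteq G$ is at most
$$\sum_{j\le k\log n}kn^k(3es)^j=n^{O(k)},$$
with an exponent independent of $A$. Take $A$ large and sum over $k$. Every $k$-rooted set contains a spanning forest of the required kind, and $G$ is typical with high probability. The theorem follows with $C=A+C_2$. ■

## Appendix B Proof of Lemma 2

Except in the proof of Lemma 7, all edges, in-degrees and preimages in this appendix are taken in the core.

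### B.1 The shape of a local relation

For a local vector $x$ with potential $f$, let $\Gamma(f)$ be the subgraph formed by all edges that end in $\operatorname{supp}f$. The equation $f=x+Pf$ has three consequences.

**Fact 1** *$\Gamma(f)$ contains $\operatorname{supp}x$, and $x$ takes both signs on each component of $\Gamma(f)$.*

Indeed, the restriction of $f$ to a component is a potential for the restriction of $x$. That restriction has $\pi$-mean zero. It is nonzero because harmonic functions on $R$ are constant.

**Fact 2** *A vertex of $\Gamma(f)$ outside $\operatorname{supp}x$ either has at least two out-edges in $\Gamma(f)$, or has an out-edge and all its in-edges in $\Gamma(f)$.*

The first alternative holds outside $\operatorname{supp}f$ and the second inside it.

**Fact 3** *Let $\mathcal H\supseteq\Gamma(f)$ be a subgraph with fewer than $|R|$ vertices. For each vertex $z$ of $\mathcal H$,*
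$$f(z)=\sum_{\text{walks in }\mathcal H\text{ from }z}s^{-\text{length}}\,x(\text{endpoint}).$$

This follows by iterating the equation.

**Lemma 7** *The following holds with high probability. Let $\mathcal H$ be a connected subgraph of the core with at most $\log^4n$ vertices, one of which has at least $j\ge0$ in-edges in $\mathcal H$. Suppose that all but $5j+r$ of its vertices satisfy the alternative of Fact 2 in $\mathcal H$.*

*(a) If $r\le\sqrt{\log n}$, then $\mathcal H$ has at most one cycle.*

*(b) If $r=0$ and $\mathcal H$ has a cycle, then $\mathcal H$ has at most $\omega$ vertices.*

**Proof** Call a vertex *full* if $\mathcal H$ contains all its in-edges from the core. Add the shadow of the full vertices, with all edges into that shadow or into full vertices. The enlarged graph is connected and has polylogarithmic size. It satisfies the hypothesis, with "full" now referring to all in-edges in $G$.

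Suppose that it has $m$ vertices and $m-1+c$ edges, where $c\ge1$, and put $r_0=5j+r$. At most $r_0$ vertices have no out-edge. After one out-edge is chosen at each other vertex, at most $r_0+c$ edges remain. Consequently at most $2r_0+c$ vertices are not full.

Choose the vertex set, the vertices without out-edges, the slots used, and the vertices that are not full. The chosen slots must land in the vertex set, with at least $j$ at one vertex. No other slot may land on a full vertex. So the expected number of such graphs is at most
$$\binom nm\binom m{\le r_0}s^m\binom{sm}{\le r_0+c}\binom m{\le2r_0+c}\cdot\frac{ms^j}{j!}\Big(\frac mn\Big)^{m-1+c}e^{-(s-o(1))(m-2r_0-c)}.$$
Use $\binom a{\le b}\le(1+\epsilon)^a\epsilon^{-b}$ with a small constant $\epsilon$. Since $se^{1-s}<1$, the expression is at most
$$\frac{C^{j+r+c}}{j!}\,\zeta^m\Big(\frac mn\Big)^{c-1}$$
for a constant $\zeta<1$. The sum over all $j,m$ and $c\ge2$ tends to zero when $r\le\sqrt{\log n}$. So does the sum over $j$ and $m>\omega$ when $c=1$ and $r=0$. ■

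Fix a graph satisfying Lemmas 1 and 7 and Theorem 1, and fix any port numbering. Let $U$ be the $\sigma$-bundle of $v$, let $U'$ and $j$ be as in Lemma 2, and put $x=\mathbf 1_U-\mathbf 1_{U'}$.

We will find a word $y$ of length at most $L$ such that $M_yx$ is either $2j$-simple and not local, or nonzero and of one sign. Since $p_yx=\pi M_yx$, Theorem 1 or Lemma 1(a) then proves Lemma 2.

The vector $x$ is $2j$-simple, with roots $v$ and $U'$. So assume that it is local, with potential $f$. Let $\mathcal H$ consist of $\Gamma(f)$ and the $\sigma$-edges from $U$ to $v$. By Fact 1 it is connected. By Fact 2 and Lemma 7, applied with $|U|$ in place of $j$, it is either a tree or a graph with one cycle and at most $\omega$ vertices.

### B.2 The tree case

Suppose that $\mathcal H$ is a tree. Call a vertex an *origin* if it has no in-edge in $\mathcal H$. An origin $z$ has $f(z)=0$, so Fact 3 gives
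$$\sum_{u\in U}s^{-d(z,u)}=\sum_{u'\in U'}s^{-d(z,u')},\tag{7}$$
where $d$ is directed distance in $\mathcal H$ and unreachable vertices contribute zero.

Every vertex without an out-edge belongs to $U'\cup\{v\}$. By (7), every origin therefore reaches $v$. Root the tree at $v$. If a vertex has an in-edge from one of its children, then some origin lies in that child's subtree, and so the vertex reaches $v$. Hence a vertex that does not reach $v$ has just one in-edge in $\mathcal H$. It lies in $\operatorname{supp}f$, so its in-degree in the core is one.

Put $\beta=\sum_{u'\in U'}s^{-d(v,u')}$. We claim that $\beta<s$. This is clear for $j=1$. For $j\ge2$, the $\sigma$-edge of each $u'\in U'$ ends at a vertex of in-degree at least two. It is therefore not an edge of the subtree reachable from $v$. Thus $\beta/s$ is the probability that a random walk from $v$ first leaves this subtree by the $\sigma$-edge of an element of $U'$. The walk can also reach a leaf and take another port, so this probability is less than one.

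The *branch* of $u\in U$ is the component of $\mathcal H-v$ containing $u$. For an origin $z$ in this branch, (7) becomes
$$(1-\beta/s)\,s^{-d(z,u)}=\sum_{u'\in U'\text{ in the branch}}s^{-d(z,u')}.$$
Every branch therefore contains an element of $U'$. As $|U|\ge j=|U'|$, we conclude that $|U|=j$, that $\beta=0$, and that each branch contains exactly one element $u'$ of $U'$. Moreover, $d(z,u)=d(z,u')$ for all origins $z$ of the branch.

If $u\ne u'$, they are the ends of two walks of equal length that part at a common vertex. All later vertices on both walks have in-degree one in the core. For the walk to $u'$ this was shown above. On the walk to $u$, another in-edge would give an origin that does not reach $u'$.

The labels of these two walks differ in their first letters. Among all pairs $u\ne u'$, choose one whose labels have the shortest maximal common suffix, of length $i$ say. Let $y$ consist of the last $i+1$ letters of the walk to $u$, and put $\tilde x=M_yx$.

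For every pair, each endpoint has at most one $y$-preimage, and that preimage lies on the corresponding walk. So $\tilde x$ has at most $2j$ nonzero entries. In the chosen branch it has a positive entry $\tilde u$ and no negative entry. Also $|y|\le C_0\log n$, since the walks are shortest walks in the core.

If $\tilde x$ is not local, we are done. Otherwise, let $\tilde f$ be a potential and put $\mathcal H'=\mathcal H\cup\Gamma(\tilde f)$. Some vertex $z\notin\operatorname{supp}\tilde f$ reaches $\tilde u$ in $\mathcal H'$. By Fact 3, it also reaches a negative entry of $\tilde x$, which lies in another branch.

This is impossible if $\mathcal H'$ is a tree, because the path from $z$ would have to leave $v$ against the direction of an edge from $U$. So $\mathcal H'$ has a cycle. The vertices exempt from Fact 2 lie in $U\cup U'\cup\{v\}\cup\operatorname{supp}\tilde x$, which has at most $5j$ elements. By Lemma 7, $\mathcal H'$ has one cycle and at most $\omega$ vertices, and the next case applies.

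### B.3 The case of one cycle

Suppose that $\operatorname{supp}x$ lies in a connected subgraph $\mathcal H_0$ with one cycle and at most $\omega$ vertices. Every core vertex has an in-edge, so there is a word $y$ of length $\omega$ with $\tilde x=M_yx\ne0$. By Lemma 1(d), $\mathcal H_0$ and all the $y$-walks ending in $\operatorname{supp}x$ together have at most $\sqrt{\log n}$ vertices. In particular, $\tilde x$ is $2j$-simple.

We may assume that $\tilde x$ is local, with potential $\tilde f$. Let $\mathcal K$ be the union of $\mathcal H_0$, these walks and $\Gamma(\tilde f)$. By Lemma 7(a), it consists of $\mathcal H_0$ with trees attached. All walks considered below lie in $\mathcal K$. A walk that ends in $\mathcal H_0$ never moves away from $\mathcal H_0$.

*There is at most one walk of any given length from a vertex to $\operatorname{supp}\tilde x$.* If there were two, extend both by $y$. They part at a vertex of $\mathcal H_0$, and each then stays in $\mathcal H_0$ for more than $\omega$ steps. So the cycle is directed and both walks lead to it. But a vertex has at most one out-edge from which the cycle can be reached.

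Let $z\notin\operatorname{supp}\tilde f$ reach $\operatorname{supp}\tilde x$. Fact 3 now reads
$$\sum_{t\ge0}s^{-t}c_t=0,\qquad c_t\in\{-1,0,1\},$$
where $c_t$ is the value of $\tilde x$ at the end of the walk of length $t$ to the support, or zero if there is none. The first nonzero term can be cancelled only if $s=2$ and all later terms have the opposite sign. In particular, the cycle is directed and $z$ reaches it. Write $\Sigma=\{a,b\}$, where $a$ is the first letter of $y$.

Every $w\in\operatorname{supp}\tilde x$ reaches the cycle, and its edge toward the cycle has port $a$. If $w\in\mathcal H_0$, this holds because its $y$-walk runs into the cycle. If $w\notin\mathcal H_0$, its $y$-walk starts with its only edge toward $\mathcal H_0$. Some $z\notin\operatorname{supp}\tilde f$ reaches $w$, and the walk from $z$ to the cycle must pass through $w$ and use that edge.

Thus the sequence $(c_t)$ lists the values of $\tilde x$ along the walk from $z$ to the cycle and around it. It has the form
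$$0,\dots,0,-\epsilon,\epsilon,\epsilon,\dots,$$
where $\epsilon$ is the value of $\tilde x$ on the cycle and does not depend on $z$.

Let $W^+=\{\tilde x=\epsilon\}$ and $W^-=\{\tilde x=-\epsilon\}$. On $W^+$, Fact 3 gives $\tilde f=2\epsilon$, so all edges into $W^+$ belong to $\mathcal K$. By the displayed pattern, they are exactly the $a$-edges leaving $W^+\cup W^-$. In other words,
$$W^+a^{-1}=W^+\cup W^-,\qquad W^+b^{-1}=\emptyset.\tag{8}$$

It follows that $M_b\tilde x=-\epsilon\mathbf 1_{W^-b^{-1}}$ has one sign. If it is nonzero, we are done. If it is zero, then $M_a\tilde x$ again satisfies (8), with $W^+$ enlarged by all its in-neighbors.

After $C_0\log n$ such enlargements, $W^+$ would be the whole core, contradicting $W^+b^{-1}=\emptyset$. So $M_{ba^iy}x$ is nonzero and of one sign for some $i\le C_0\log n$. This word has length at most $L$, and Lemma 2 is proved. ■

## Appendix C Proof of Theorem 3

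Regard an undirected edge as two opposite arcs. By König's theorem, the adjacency matrix of a graph in either model is a sum of $s$ permutation matrices. Choose one such decomposition for each graph and use it as the port numbering.

Put $\nu=1$ for $\mathrm{RDG}(s)$ and $\nu=1/2$ for $\mathrm{RG}(s)$, so that $\nu s\ge3/2$. The configuration model [20] gives the number of graphs as
$$n^{O(1)}\big((sn)!/s!^{2n}\big)^\nu\ge n^{3n/2}e^{-O(n)}.\tag{9}$$

### C.1 Absence of quotients

A *congruence* is an equivalence relation on $V$ preserved by every port.

**Lemma 8** *With high probability, (a) the only congruences are equality and the universal relation, and (b) any two vertices are joined by walks of every length at least $n$.*

**Proof** Part (b) follows from logarithmic mixing, proved in [6] for digraphs and implied by Friedman's theorem [13] for undirected graphs.

Given (b), any other congruence has $q$ classes of a common size $m=n/q$, with $2\le q\le n/2$. Let $B_{ij}$ be the number of ports taking class $i$ to class $j$. The edges from $i$ to $j$ form a $B_{ij}$-regular bipartite graph. Counting configurations and using (9), a given partition and matrix $B$ occur with probability at most
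$$n^{O(1)}\Big(\frac{s!^{2n}}{(sn)!}\prod_{i,j}\frac{(mB_{ij})!}{B_{ij}!^{2m}}\Big)^\nu.$$

There are at most $q^n/q!$ partitions and $e^{O(q)}q^{\nu sq}$ matrices, since $B$ is symmetric in the undirected case. The expression in parentheses is at most $e^{O(n)}q^{-sn}$. The total for a given $q$ is thus at most
$$e^{O(n)}q^{-(\nu s-1)(n-q)},$$
which is exponentially small once $q$ exceeds a constant.

For bounded $q$, let $h_i\le\log q$ be the entropy of $(B_{ij}/s)_j$, and put $\mu_i=s!/\prod_jB_{ij}!$. By Stirling's formula, the total for a given $B$ is at most $e^{n\Psi+o(n)}$, where
$$\Psi=(1-\nu s)\log q+\frac\nu q\sum_i(2\log\mu_i-sh_i).$$

A uniformly random arrangement of a multiset of size $s$ is determined by its first $s-1$ entries. Hence $\log\mu_i\le(s-1)h_i$. The inequality is strict if $s\ge3$ and $h_i>0$, because those entries are then dependent. So $\Psi\le(1-2\nu)\log q$, with strict inequality when $s\ge3$. In both models $\Psi<0$. ■

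### C.2 Correlations and statistical queries

Let $\mathcal G$ be the set of graphs satisfying (a) and (b).

**Lemma 9** *For each $G\in\mathcal G$, all but $e^{O(n)}n!$ graphs $G'\in\mathcal G$ have the following property for every $t\ge n^{13}$. A uniform word of length $t$ leads from $v_0$ to the same vertex in $G$ and $G'$ with probability $1/n+O(e^{-n^2})$.*

**Proof** Let the ports act on $V\times V$, by $G$ in the first coordinate and by $G'$ in the second. Let $\Omega_j$ be the set reached from $(v_0,v_0)$ by words of length $j$. The ports act as permutations, so $|\Omega_j|$ is nondecreasing. Eventually $\Omega_{j+1}=\Omega_j\sigma$ for every $\sigma$, and the sequence is periodic. Extend its periodic part to all $j\in\mathbb Z$.

Suppose first that these sets are not $V\times V$. Define the *profile* of a vertex $v'$ of $G'$ as the sequence
$$\Omega_j(v')=\{v:(v,v')\in\Omega_j\},\qquad j\in\mathbb Z.$$
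Since $\Omega_{j+1}(v'\sigma)=\Omega_j(v')\sigma$, equality of profiles is a congruence of $G'$. It is not universal, because $\Omega_j$ projects onto $V$ by (b) and is a proper subset of $V\times V$. By (a), all profiles are distinct. So $G$ and the profile of $v_0$ determine $G'$ up to isomorphism.

Choose words $w,w'$ of lengths $n,n+1$ that fix $v_0$ in $G'$. Then
$$\Omega_{j+1}(v_0)w=\Omega_j(v_0)w'.$$
The profile is therefore determined by $\Omega_0(v_0)$, $w$ and $w'$. This leaves at most $2^ns^{2n+1}n!$ possibilities for $G'$.

For every other $G'$, the walk on the $N=n^2$ pairs is doubly stochastic, irreducible and aperiodic. By Wielandt's bound, any two pairs are joined by a walk of length exactly $N^2$.

Let $f$ be a unit eigenvector of mean zero with eigenvalue $\lambda$, and put $\epsilon=1-|\lambda|^2$. Then
$$\frac1s\sum_\sigma\|f\circ\sigma-\lambda f\|_2^2=\epsilon,$$
so $|f(z\sigma)-\lambda f(z)|\le\sqrt{s\epsilon}$ on every edge. Fixing $z$, every entry of $f$ is within $N^2\sqrt{s\epsilon}$ of $\lambda^{N^2}f(z)$. As $f$ has mean zero and norm one, $\epsilon\ge1/(sN^5)$.

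By Schur triangularization, the $t$-th power of the transition matrix has norm at most
$$N(tN)^N\big(1-1/(2sN^5)\big)^{t-N}$$
on mean-zero vectors. This is $e^{-\Omega(n^3)}$ for $t\ge n^{13}$. ■

**Proof of Theorem 3** Let the null distribution make the word $\mathbf y$ and the vertex $v$ independent and uniform, and take inner products with respect to it. The examples from $G$ have density $1+D_G$, where
$$D_G(\mathbf y,v)=n\mathbf 1\{v=v_0\mathbf y\}-1.$$
The product $\langle D_G,D_{G'}\rangle$ equals $n$ times the probability that the two endpoints agree, minus one.

By Lemma 9, the Gram matrix of $(D_G)_{G\in\mathcal G}$ has absolute row sums at most $e^{O(n)}n!$. Every query $\chi$ therefore satisfies
$$\sum_{G\in\mathcal G}\langle\chi,D_G\rangle^2\le e^{O(n)}n!.$$
Its null mean is thus a valid answer for all but $e^{O(n)}n!/\tau^2$ graphs in $\mathcal G$.

Let the oracle return the null mean whenever that answer is valid, and fix the algorithm's coins. By (9), the fraction of graphs in $\mathcal G$ on which it ever gives another answer is at most
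$$e^{O(n)}\,n!\,n^{-3n/2}\,Q/\tau^2=o(1).$$
On the remaining graphs in $\mathcal G$, the algorithm outputs one fixed list of at most $sn$ pairs. Each pair is an edge of the random graph with probability at most $s/(n-1)$. The expected number of edges in the list is $O(1)$, and Markov's inequality completes the proof. ■
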